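# A Conditional Treewidth Dichotomy for On-Line Learning with Path Experts and Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which losses allow regret to be minimized in polynomial time when the experts are the paths of an acyclic automaton. Any loss defines a sequence of graphs, in which two positions of a prediction are adjacent when they are consecutive or when their effects on the loss do not add up. Suppose that labels are non-empty and that the learner picks its path before seeing them. Under the randomized Exponential Time Hypothesis, we prove that a polynomial-time computable loss admits an efficient algorithm if and only if these graphs have bounded treewidth. One algorithm covers all tractable losses. If empty labels are allowed and NP ≠ RP, only losses that are additive over letters remain tractable for such learners.

We also prove a dichotomy for learners that see the labels before picking a path. It covers losses invariant under renaming of words and predictions without repeated words, and it assumes in addition that sparse noisy parities are hard to learn. Finally, we show unconditionally that the determinization-based algorithms for $n$-gram rational losses and for the edit-distance take exponential time in the worst case.

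**Keywords:** on-line learning, path experts, non-additive losses, treewidth, weighted transducers

## 1. Introduction

In prediction with expert advice, the regret of the Randomized Weighted Majority (RWM) algorithm grows only with the logarithm of the number of experts (Littlestone and Warmuth, 1994). Exponentially large families of experts are thus statistically harmless, and the difficulty they raise is computational. A central example is the family of paths of a directed graph. It arises when several translation or speech recognition systems are combined, with each part of the output taken from a different system (Cortes et al., 2014).

When the loss of a path is a sum over its edges, several efficient algorithms are known (Takimoto and Warmuth, 2003; Kalai and Vempala, 2005; Koolen et al., 2010). The edit-distance and the BLEU score are not of this form. Cortes, Kuznetsov, Mohri, and Warmuth (2015) therefore introduced *rational* and *tropical* losses, both defined by weighted transducers, and gave algorithms based on weighted determinization. They stated a polynomial running time for rational losses that count patterns, and left the complexity of the tropical case open. Cortes et al. (2019) later handled gains that are linear in $n$-gram counts by adding context to the states of the automaton. These works treat one family at a time and do not say where efficient learning ends.

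This paper locates that boundary. We first consider *blind* learners, which pick a path before the labels of the round are revealed, as all the algorithms above do. To any loss we attach a graph on the positions of a prediction, and we call its treewidth $w$ the *width* of the loss (Section 3). For non-empty labels, our algorithm runs RWM exactly in time $m^{w+O(1)}$ per round on an automaton with $m$ transitions (Section 4). Under the randomized Exponential Time Hypothesis (rETH), the exponent of any blind algorithm grows at least as $w/\log w$, for every individual loss (Section 5). Bounded width is therefore necessary and sufficient for efficiency. If labels may be empty, every loss that is not additive over letters is NP-hard for blind learners, even when only two systems are combined.

An *informed* learner sees the labels before picking a path, and the proofs above do not apply to it. In Section 6 we show that this information does not enlarge the class of tractable losses, provided that the loss is invariant under renaming of words and that predictions do not repeat a word. This result assumes rETH and the hardness of sparse noisy parities.

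Section 7 applies the theory to transducers.

- The algorithms of Cortes et al. (2015) can double the size of their automaton at each round, both for $n$-gram rational losses and for the edit-distance. The polynomial bound stated there is thus incorrect, and no blind algorithm can restore it unless NP = RP.
- A gain computed by a real-weighted transducer has bounded width only if all its interactions are local or involve an end of the string. For rational weights, this condition is decidable.
- For tropical losses, bounded width is undecidable. Some of them have width two and still require exponentially large automata.

That treewidth governs tractability is known for constraint satisfaction (Grohe et al., 2001; Marx, 2010) and for graphical models (Chandrasekaran et al., 2008). We use Marx's method of embedding a formula by a multicommodity flow. In those results the graph is given, and arbitrary constraints may be placed on its edges. Here there is one fixed loss, possibly over two letters, and the adversary controls only labels and targets. Our main task is to show that any interaction of any loss can serve as a constraint. Our algorithm combines variable elimination (Dechter, 1999) with the Möbius expansion used for random fields (Grimmett, 1973). For the edit-distance itself, an earlier source of hardness is the NP-completeness of the median string problem (de la Higuera and Casacuberta, 2000).

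## 2. Learning scenario

Let $\Sigma$ be an alphabet, $\epsilon$ the empty string, and $\mathcal Y$ a set of targets. A *loss* is any function $L\colon\mathcal Y\times\Sigma^*\to\mathbb R$. It is *polynomial-time computable* if $L(y,z)$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the size of $(y,z)$. We write $[\ell]=\{1,\dots,\ell\}$.

The experts are the $N$ accepting paths of an acyclic automaton $\mathcal A$ with a set $E$ of $m$ transitions. Parallel transitions are allowed, and paths are non-empty. A *two-expert ensemble* is a chain of states with two parallel transitions between consecutive states.

Round $t$ consists of a labeling $\lambda_t\colon E\to\Sigma$ and a target $y_t$. Empty labels are considered only in Section 5.3. The prediction $\xi(t)$ of a path $\xi$ is the concatenation of its labels. The learner picks a path $\xi_t$. A blind learner does so before seeing $\lambda_t$, and an informed learner after. Both then observe $(\lambda_t,y_t)$. For a sequence of rounds fixed in advance, the regret is

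$$R_T=\mathbb E\sum_{t=1}^T L(y_t,\xi_t(t))-\min_\xi\sum_{t=1}^T L(y_t,\xi(t)).$$

The learner is given $\mathcal A$, a bound $M\ge1$ on the absolute loss of any path, and a bound $s$ on the size in bits of a target or label. It *attains accuracy $\rho$ in time $\tau$* if it selects a horizon $T$ and, on every sequence, has $R_T\le\rho T$ and total running time at most $\tau$. It is *efficient*, with *exponent* $c$, if it attains every $\rho\in(0,1]$ in time $O((msM/\rho)^c)$. Any algorithm with polynomial time per round and regret $\mathrm{poly}(m,s,M)\,T^{1-\Omega(1)}$ is efficient.

We use rETH in the following form, which is equivalent to the usual one by sparsification (Impagliazzo et al., 2001) and the standard copying of variables.

**rETH.** *There is $\alpha>0$ such that no bounded-error randomized algorithm decides in time $O(2^{\alpha n})$ the satisfiability of CNF formulas with $n$ clauses, at most three literals per clause, and at most three occurrences per variable.*

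## 3. Interactions and width

### 3.1. Definitions and main theorem

Fix a length $\ell$ and positions $i<j$. A *witness* for $\{i,j\}$ consists of a target $y$ and four strings of length $\ell$,

$$z^{\sigma\tau}=u_1\,a_\sigma\,u_2\,b_\tau\,u_3\qquad(\sigma,\tau\in\{0,1\}),$$

where the letters $a_\sigma$ and $b_\tau$ stand at positions $i$ and $j$. Its *value* is

$$\delta=L(y,z^{01})+L(y,z^{10})-L(y,z^{00})-L(y,z^{11}).\tag{1}$$

Exchanging $a_0$ and $a_1$ changes the sign of $\delta$.

For $\theta\ge0$, the *interaction graph* $G_\ell(\theta)$ has vertex set $[\ell]$, and its edges are the pairs that have a witness of value greater than $\theta$. Adding the edges $\{j,j+1\}$ gives a graph $H_\ell(\theta)$. The *width* $w_\ell(\theta)$ is the treewidth of $H_\ell(\theta)$. The loss has *bounded width* if $\sup_\ell w_\ell(0)<\infty$.

Recall that eliminating a vertex means joining its neighbors pairwise and then deleting it. A graph has treewidth at most $w$ if its vertices can be eliminated in some order so that each has at most $w$ neighbors when its turn comes.

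For example, the Hamming loss between strings of equal length has width at most one. A loss linear in the $n$-gram counts of $z$, with $n\ge2$, has width at most $n-1$.

**Theorem 1** *Assume rETH. With non-empty labels, a polynomial-time computable loss admits an efficient blind algorithm if and only if it has bounded width.*

Sufficiency is proved in Section 4 and needs no complexity assumption. Necessity is proved in Section 5.

### 3.2. Local expansions

Fix a letter $o$. For $z\in\Sigma^\ell$ and $S\subseteq[\ell]$, let $z|S$ be $z$ with every letter outside $S$ replaced by $o$. Define

$$c_S(y,z)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}L(y,z|R).\tag{2}$$

This quantity depends on $z$ only through its letters in $S$.

**Lemma 2** *(a) We have $L(y,z)=\sum_{S\subseteq[\ell]}c_S(y,z)$, and $c_S$ vanishes unless $S$ is a clique of $G_\ell(0)$.*

*(b) Let $\pi_1,\dots,\pi_\ell$ be any order of $[\ell]$. Let $K_r$ be the set of neighbors of $\pi_r$ in $G_\ell(\theta)$ that come later in the order, and put*

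$$\widetilde L(y,z)=L(y,o^\ell)+\sum_{r=1}^{\ell}\Big[L\big(y,z|(K_r\cup\{\pi_r\})\big)-L(y,z|K_r)\Big].$$

*Then $|L(y,z)-\widetilde L(y,z)|\le\theta\ell^2/2$.*

**Proof** (a) The identity is Möbius inversion. For distinct $i,j\in S$, group the terms of (2) by $R\setminus\{i,j\}$. Each group is, up to sign, the value of a witness for $\{i,j\}$. If $\{i,j\}$ is not an edge, all groups vanish.

(b) Put $S_r=\{\pi_{r+1},\dots,\pi_\ell\}$ and $D_r(S)=L(y,z|(S\cup\{\pi_r\}))-L(y,z|S)$. Telescoping gives

$$L(y,z)=L(y,o^\ell)+\sum_r D_r(S_r).$$

Remove the elements $j$ of $S_r\setminus K_r$ one at a time. Each removal changes $D_r$, up to sign, by the value of a witness for the non-edge $\{\pi_r,j\}$, hence by at most $\theta$. There are at most $\ell^2/2$ removals in total. ∎

## 4. Local Randomized Weighted-Majority (LRWM) algorithm

### 4.1. Description

Represent a path of length $\ell$ by variables $e_1,\dots,e_\ell\in E$. Once $(\lambda_t,y_t)$ is known, each term of either expansion in Lemma 2 is a table indexed by some of these variables. We call their positions the *scope* of the table. LRWM adds up these tables over the rounds. The sum $\Lambda(\xi)$ of the entries selected by a path $\xi$ is then its cumulative loss under the expansion.

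The weight $e^{-\eta\Lambda(\xi)}$ is a product with one factor per table. We add $0/1$ factors requiring that $e_1$ leave an initial state, that $e_\ell$ enter a final state, and that $e_{j+1}$ start where $e_j$ ends.

The variables are then summed out in an elimination order. To sum out a variable, multiply the factors that contain it and sum the product over its values. This yields the total weight $Z_\ell$ of the paths of length $\ell$. Drawing the variables in reverse order, each in proportion to its stored product, samples such a path in proportion to its weight.

```
LRWM(A, η, T)
1  set all cumulative tables to 0
2  for t ← 1 to T do
3      for each path length ℓ do
4          Z_ℓ ← ELIMINATE(ℓ, η)
5      draw ℓ with probability proportional to Z_ℓ
6      ξ_t ← SAMPLEINREVERSEORDER(ℓ)
7      (λ_t, y_t) ← RECEIVE()
8      add the tables of round t to the cumulative tables
```

Figure 1: Pseudocode of LRWM.

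### 4.2. Regret guarantees

**Theorem 3** *Let $\ell$ be the largest length of a path. With the expansion of Lemma 2(b) and a suitable $\eta$, LRWM satisfies*

$$R_T\le(2M+\theta\ell^2)\sqrt{\tfrac12T\ln N}+\theta\ell^2\,T.$$

*With the expansion of Lemma 2(a), the bound holds with $\theta=0$.*

**Proof** LRWM is RWM applied to $\widetilde L$, whose values on paths lie in an interval of length $2M+\theta\ell^2$. The first term is the standard regret bound for RWM (Cesa-Bianchi and Lugosi, 2006). Replacing $\widetilde L$ by $L$ changes the losses of the learner and of the comparator by at most $\theta\ell^2/2$ per round each. ∎

### 4.3. Running-time complexity

**Proposition 4** *Suppose that $w\ge1$ and that $w_\ell(\theta)\le w$ for every path length $\ell$. Given the interaction graphs and optimal elimination orders, a round of LRWM takes $m^{w+O(1)}$ arithmetic operations and evaluations of $L$. For $\theta=0$, it takes $m^{O(w)}$ when only $w$ is given.*

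**Proof** In the first case, apply Lemma 2(b) with the elimination order of $H_\ell(\theta)$. The first variable of the scope $K_r\cup\{\pi_r\}$ to be eliminated is $\pi_r$. By induction, when $\pi_r$ is summed out, every factor containing it involves only $\pi_r$ and its current neighbors. Each product therefore has at most $m^{w+1}$ entries. There are at most $m$ lengths and $m$ variables.

In the second case, use Lemma 2(a). A clique has at most $w+1$ vertices, so it suffices to tabulate $c_S$ for $|S|\le w+1$ and to keep the non-zero tables. The scopes kept so far and the consecutive pairs form a subgraph of $H_\ell(0)$. An elimination order of width at most $w$ for this subgraph can be found in time $\ell^{O(w)}$ (Arnborg et al., 1987). ∎

Finite precision causes no difficulty. Compute each $c_S$ within $\beta$, and replace computed values of magnitude at most $\beta$ by zero. Every table kept is then truly non-zero, and the loss of a path changes by at most $2\beta(\ell+1)^{w+1}$. The elimination can be carried out on logarithms with polynomially many bits. Since $N\le2^m$, this proves the sufficiency part of Theorem 1.

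## 5. Lower bounds for blind learners

### 5.1. From an interaction to a constraint

Suppose that the rounds are drawn independently from one distribution, and let $F(\xi)$ be the expected loss of $\xi$. The choice of a blind learner is independent of the current round. If the learner attains accuracy $\rho$ and $t$ is uniform in $[T]$, it follows that

$$\mathbb E\,F(\xi_t)\le\min_\xi F(\xi)+\rho.\tag{3}$$

Our automata will be *layered*: the $j$th transition of every path lies in a set called layer $j$, and the layers are disjoint.

**Lemma 5** *Take a layered automaton with $\ell$ layers and a witness for $\{i,j\}$ of value $\delta$. Assign an arbitrary bit $\beta(e)$ to each transition of layers $i$ and $j$. There is a random round in which the path $e_1\cdots e_\ell$ has expected loss*

$$\mu+\frac\delta2\,\mathbf 1[\beta(e_i)\ne\beta(e_j)],$$

*where $\mu$ depends only on the witness.*

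**Proof** Use the target $y$ of the witness and draw a uniform bit $\sigma$. Label a transition $e$ with $a_{\beta(e)\oplus\sigma}$ in layer $i$ and with $b_{\beta(e)\oplus\sigma}$ in layer $j$. In any other layer, give all transitions the letter that the four strings share at that position.

If the two bits are equal, the prediction is uniform on $\{z^{00},z^{11}\}$. Otherwise it is uniform on $\{z^{01},z^{10}\}$. The claim follows from (1). ∎

The random bit cancels the separate effects of the two positions, and the constant layers remove all other interactions.

### 5.2. Near-optimality of LRWM

The next lemma is a form of the embedding of Marx (2010). It is proved in Appendix A.

**Lemma 6** *There is an absolute constant $C_0$ with the following property. Fix a graph $H$ on $[\ell]$ of treewidth $w\ge2$. Given a formula $\varphi$ with $n$ clauses as in rETH, one can compute in randomized polynomial time sets of variables $X_1,\dots,X_\ell$ such that:*

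1. *the variables of each clause lie in a common $X_j$;*
2. *for each variable $x$, the set $\{j:x\in X_j\}$ is connected in $H$;*
3. *with probability $1-O(1/n)$, every $X_j$ has at most $q=\lceil C_0n(\log w)/w\rceil$ elements.*

Suppose that $H$ contains the consecutive pairs. We define a layered automaton $\mathcal A_\varphi$ as follows. The transitions of layer $j$ are the assignments to $X_j$ that satisfy every clause whose variables lie in $X_j$. The states between layers $j$ and $j+1$ are the assignments to $X_j\cap X_{j+1}$. A transition joins the two states given by its restrictions, with $X_0=X_{\ell+1}=\emptyset$. When property 3 holds, $m\le\ell2^q$.

Call a path *consistent* if $e_i$ and $e_j$ agree on $X_i\cap X_j$ for every edge $\{i,j\}$ of $H$. For consecutive positions, this holds by construction. By properties 1 and 2, a consistent path exists if and only if $\varphi$ is satisfiable.

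**Theorem 7** *Assume rETH. There is a constant $C$ such that the following holds for every loss, every $\ell$, and every $\theta>0$ with $w=w_\ell(\theta)\ge2$. Suppose that a blind algorithm attains accuracy $\theta/(4\ell^2)$ in time $O(m^c)$ on automata with $\ell$ layers, where the hidden constant may depend on $L,\ell,\theta,M,s$. Then*

$$\frac{w}{\log w}\le C(c+1).$$

**Proof** Apply Lemma 6 to $H_\ell(\theta)$ and build $\mathcal A_\varphi$. Reject if property 3 fails or if there is no accepting path. The graph $G=G_\ell(\theta)$ has an edge, since $w\ge2$. Fix a witness of value greater than $\theta$ for each of its edges. These finitely many witnesses do not depend on $\varphi$, so $M$ and $s$ are constants.

To generate a round, draw a uniform edge $\{i,j\}$ of $G$ and a uniform subset $J$ of $X_i\cap X_j$. Apply Lemma 5 with $\beta(e)$ equal to the parity of the assignment $e$ on $J$. If $e_i$ and $e_j$ agree on $X_i\cap X_j$, their bits are always equal. Otherwise the bits differ with probability $1/2$.

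Thus all consistent paths have the same expected loss. The expected loss of every other path is larger by more than

$$\frac{1}{|E(G)|}\cdot\frac\theta4\ \ge\ \frac{\theta}{2\ell^2}.$$

If $\varphi$ is satisfiable, (3) shows that the path picked at a random round is consistent with probability at least $1/2$. Consistency can be checked, so we never accept an unsatisfiable formula.

There are $O(m^c)$ rounds, each generated in time $m\cdot\mathrm{poly}(n)$. A constant number of repetitions therefore decides $\varphi$ in time $2^{(c+1)q}\,\mathrm{poly}(n)$. By rETH, $(c+1)C_0(\log w)/w\ge\alpha$. ∎

**Proof of Theorem 1 (necessity)** Let a blind algorithm be efficient with exponent $c$. For each $\ell$ there are finitely many pairs of positions, so $G_\ell(\theta)=G_\ell(0)$ for some $\theta\in(0,1]$. Theorem 7 then bounds $w_\ell(0)$ in terms of $c$ alone. ∎

These results also describe approximate learning. For every loss, accuracy $2\theta\ell^2$ can be attained with exponent $w_\ell(\theta)+O(1)$. Under rETH, accuracy $\theta/(4\ell^2)$ requires that exponent up to a logarithmic factor.

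### 5.3. Two experts and empty labels

Theorem 7 uses many transitions per layer. When the interaction graph has large explicit cliques, two transitions suffice.

**Proposition 8** *Suppose that, in time polynomial in $k$, one can construct a length $\ell$, a set of $k$ positions, and a witness for each pair of them. Suppose that these witnesses have polynomially bounded losses and a common value $\delta\ge1/\mathrm{poly}(k)$. Then there is no efficient blind algorithm for two-expert ensembles, unless NP = RP.*

**Proof** Take an instance of Max-Cut with $k$ vertices, and identify the vertices with the $k$ positions. The choices of a path at these positions define a cut $x\in\{0,1\}^k$. Draw a uniform edge $\{i,j\}$ of the instance, and apply Lemma 5 with $\beta(e_i)=x_i$ and $\beta(e_j)=1-x_j$. Then $F$ is a constant minus $\delta/2$ times the fraction of edges cut.

With accuracy $\delta/200$, inequality (3) gives a cut whose fraction is within $1/100$ of the optimum in expectation. It is thus within $1/50$ with probability at least $1/2$. The optimum is at least $1/2$, so this is a $24/25$-approximation. Any constant ratio above $16/17$ is NP-hard (Håstad, 2001). ∎

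The model of Cortes et al. (2015) also allows the label $\epsilon$. Call $L$ *letter-additive* if, for all $y$ and $z$,

$$L(y,z)=L(y,\epsilon)+\sum_j\big(L(y,z_j)-L(y,\epsilon)\big).$$

**Theorem 9** *Assume NP ≠ RP and allow empty labels. A polynomial-time computable loss admits an efficient blind algorithm if and only if it is letter-additive. Hardness holds already for two-expert ensembles.*

**Proof** A letter-additive loss is, up to a constant, a sum over transitions. The algorithm of Takimoto and Warmuth (2003) then applies.

Otherwise, fix $y$ for which the identity fails and a shortest string on which it fails. This string has at least two letters, so write it as $abv$. The identity holds for $av$, $bv$ and $v$. Hence

$$L(y,av)+L(y,bv)-L(y,v)-L(y,abv)\ne0.$$

Take $k$ layers followed by $|v|$ layers spelling $v$. For $i<j\le k$, let layer $i$ use the labels $\epsilon$ and $a$, and let layer $j$ use $\epsilon$ and $b$. Label the rest of the first $k$ layers with $\epsilon$. After orienting the labels of layer $i$, this is a witness whose positive value does not depend on $i$, $j$ or $k$. The proofs of Lemma 5 and Proposition 8 apply unchanged. ∎

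### 5.4. Size of the cumulative automaton

The algorithms of Cortes et al. (2015) maintain a deterministic weighted finite automaton (WFA) $\mathcal W_t$ over transition names. It maps each path to its cumulative loss or to its RWM weight. The following bound needs no complexity assumption.

**Proposition 10** *Suppose that $G_\ell(0)$ has $t$ disjoint edges $\{i_r,j_r\}$ with $i_r\le h<j_r$ for some $h$. On the two-expert ensemble of length $\ell$, there are $t$ rounds after which every real-weighted WFA computing the RWM weights, for any $\eta>0$, has at least $2^t$ states. The same holds for every unambiguous WFA over the log or tropical semiring that computes the cumulative loss.*

**Proof** In round $r$, use a witness of non-zero value for $\{i_r,j_r\}$. Let the two transitions of layer $i_r$ carry $a_0,a_1$, and those of layer $j_r$ carry $b_0,b_1$. The weight of the path $x\in\{0,1\}^\ell$ is then $\prod_r B_r(x_{i_r},x_{j_r})$, where

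$$B_r(\sigma,\tau)=e^{-\eta L(y_r,z_r^{\sigma\tau})}.$$

By (1), each $2\times2$ matrix $B_r$ is invertible.

Fix the choices in the unused layers. Index rows by the first $h$ transitions and columns by the remaining ones. The resulting matrix of weights is $B_1\otimes\cdots\otimes B_t$, which has rank $2^t$. A WFA computing these weights factors this matrix through its states, which proves the first claim.

In an unambiguous WFA, each string has at most one accepting run. Replacing each weight $u$ by $e^{-\eta u}$ therefore reduces the second claim to the first. ∎

## 6. Informed learners

An informed learner can see which pair of layers Lemma 5 is testing, and can adapt its path to that pair. Some hypothesis on the loss is in fact needed. The parity of the number of $a$'s in $z$ has unbounded width, yet it ignores the target, and an informed learner can minimize it in every round.

We use a property shared by the usual losses for natural language. Let $\Sigma=\mathbb N$ and $\mathcal Y=\Sigma^*$. The loss is *symmetric* if $L(y,z)$ is unchanged when one permutation of $\Sigma$ is applied to both strings. A string is *repetition-free* if its letters are distinct. A round is repetition-free if the prediction of every path is. Targets are unrestricted.

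In this section, for a repetition-free $z$, we form $z|S$ by replacing the letters outside $S$ with distinct *fresh* letters, which occur in neither $y$ nor $z$. By symmetry, $L(y,z|S)$ does not depend on their choice. Define $c_S$ by (2), so that again $L=\sum_Sc_S$.

Call $S\subseteq[\ell]$ *active* if $c_S$ is not identically zero. Let $H^\circ_{\ell,d}$ be the graph that joins consecutive positions and all pairs lying in an active set of size at most $d$. Let $w^\circ_{\ell,d}$ be its treewidth. The graph $H^\circ_{\ell,\ell}$ is the analogue of $H_\ell(0)$ for repetition-free predictions.

Our second assumption is that sparse parities are hard to learn with noise. The exponent of the known algorithms is linear in the sparsity (Valiant, 2015).

**Sparse Parity Hypothesis (SPH).** *For a hidden set $J\subseteq[p]$ of size $d$, an example consists of a uniform $u\in\{0,1\}^p$ and the bit $\bigoplus_{v\in J}u_v$, flipped with probability $1/4$. For every $c$ and all sufficiently large $d$, no algorithm running in time $O(p^c)$ on independent examples predicts, for every $J$, the label of a new example with probability at least $0.6$.*

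**Theorem 11** *Assume rETH and SPH. For a symmetric, polynomial-time computable loss and repetition-free rounds, the following are equivalent:*

1. *there is an efficient informed algorithm;*
2. *there is an efficient blind algorithm;*
3. $\sup_\ell w^\circ_{\ell,\ell}<\infty$.

The proof has two parts. A large active set lets us hide a parity in the labels. Small active sets let us keep the labels fixed and move all the information into the target, so that seeing the labels is useless. Both parts are proved in Appendix B. Each concerns a symmetric loss and an informed algorithm that is efficient, with exponent $c$, on repetition-free rounds.

**Proposition 12** *If some active set has size $d\ge1$, then noisy parities of size $d$ can be predicted with probability at least $0.65$ in time $O(p^{c+1})$.*

**Proposition 13** *Assume rETH. There is a constant $C'$ such that $w/\log w\le C'(c+1)d$ whenever $w=w^\circ_{\ell,d}\ge2$. This holds even if the labeling is the same in all rounds.*

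**Proof of Theorem 11** Assume statement 1. By Proposition 12 and SPH, the sizes of the active sets are bounded by some $d$ independent of $\ell$. Then $w^\circ_{\ell,\ell}=w^\circ_{\ell,d}$, and Proposition 13 gives statement 3.

Assume statement 3. Run LRWM as in the second case of Proposition 4, with the present coefficients $c_S$. Their scopes are cliques of $H^\circ_{\ell,\ell}$. Table entries with a repeated label belong to no path and are set to zero. This gives statement 2, which trivially implies statement 1. ∎

## 7. Rational and tropical losses

### 7.1. Counting kernels, the edit-distance, and BLEU

Let $Z$ be a finite set of non-empty patterns of length at most $n$, and let $|z|_f$ be the number of occurrences of $f$ in $z$. The associated counting kernel and rational loss are

$$\mathcal U(y,z)=\sum_{f\in Z}|y|_f\,|z|_f,\qquad L=-\log\mathcal U.$$

Our witnesses have $\mathcal U\ge1$, so the value assigned to $L$ when $\mathcal U=0$ is irrelevant.

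Call the kernel *degenerate* if $\mathcal U(y,uav)=\mathcal U(y,ubv)$ for all $y$, all letters $a,b$, and all $u,v\in\Sigma^{n-1}$. A degenerate kernel depends on $z$ only through its length and its first and last $n-1$ letters. The $n$-gram kernel over at least two letters is not degenerate.

**Corollary 14** *Let $L$ be the rational loss of a non-degenerate counting kernel, or an edit-distance with positive costs over at least two letters.*

*(a) Unless NP = RP, there is no efficient blind algorithm for two-expert ensembles.*

*(b) For every $t$, there are $t$ rounds on a two-expert ensemble of length $O(t)$ after which $\mathcal W_t$ has at least $2^t$ states.*

**Proof** For the kernel, choose $y,u,v,a,b$ with $\kappa=\mathcal U(y,uav)-\mathcal U(y,ubv)\ge1$. Consider the strings

$$(uav)(ux_1v)\cdots(ux_kv),\qquad x_r\in\{a,b\}.$$

An occurrence of a pattern that covers $x_r$ lies inside its block. The kernel therefore equals $B+\kappa\,|\{r:x_r=a\}|$, where $1\le B=O(k)$. Vary two of the $x_r$ and set the others to $b$. This gives a witness of absolute value

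$$-\log\Big(1-\frac{\kappa^2}{(B+\kappa)^2}\Big)=\Omega(k^{-2}),$$

which is the same for every pair.

For the edit-distance, choose distinct letters whose insertion costs satisfy $\mathrm{ins}(a)\ge\mathrm{ins}(b)$. For $z\in\{a,b\}^k$, the cheapest alignment with the target $a$ costs

$$\sum_j\mathrm{ins}(z_j)+\min\Big\{\mathrm{del}(a),\ \min_j\big(\mathrm{sub}(a,z_j)-\mathrm{ins}(z_j)\big)\Big\}.$$

The second term equals $-\mathrm{ins}(a)$ if $z$ contains $a$. For $z=b^k$ it is a strictly larger constant. Varying any two letters of $b^k$ thus gives a witness of the same non-zero value.

In both cases the $k$ positions form a clique. Propositions 8 and 10 apply, the latter with $k=2t$. ∎

The analysis of Cortes et al. (2015) bounds the automaton built for a single round. It does not bound $\mathcal W_t$, which is the composition of $t$ such automata. It also assumes that each round has few distinct predictions. Our rounds satisfy this assumption, since each has only four.

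**Corollary 15** *Assume rETH and let $\Sigma=\mathbb N$. There is no efficient informed algorithm for the unit-cost edit-distance, for the smoothed $n$-gram loss $-\log(1+\mathcal U)$, or for the negative sentence-level BLEU score.*

**Proof** By Proposition 13, it suffices to exhibit active sets of bounded size that produce arbitrarily large cliques. Let $z$ be repetition-free of length $\ell$.

For the edit-distance, take $1<i<j<\ell$, $S=\{i,j\}$ and $y=z_jz_i$. The distance from $y$ to $z|R$ is $\ell$ for $R=\emptyset$, and $\ell-1$ for the other subsets of $S$. Thus $c_S=1$.

For the $n$-gram loss, take $y=z$ and let $S$ consist of two disjoint, non-adjacent intervals of length $n$. Then $\mathcal U(y,z|R)$ counts the intervals contained in $R$, so $c_S=2\log2-\log3\ne0$.

For strings of equal length, BLEU is the geometric mean of the clipped $n$-gram precisions for $n\le4$. Take $y=z$ and $S=\{1,2,3,4,i,j\}$, with distinct even $i,j\ge6$. For $R\subseteq S$, the score of $z|R$ is zero unless $R\supseteq\{1,2,3,4\}$, and is then proportional to $|R|^{1/4}$. So $c_S$ is a non-zero multiple of $6^{1/4}-2\cdot5^{1/4}+4^{1/4}\ne0$. ∎

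### 7.2. General transducers

Consider next the gain $\mathcal U(y,z)$ computed by an arbitrary real-weighted transducer, with no logarithm. The following theorem shows that, for such gains, bounded context is essentially the only source of bounded width. Its proof is in Appendix C.

**Theorem 16** *Let $\mathcal U$ be a transducer over $(\mathbb R,+,\times)$ with $Q$ states, finite alphabets, and no cycle that is empty on both tapes. Let $L=-\mathcal U$. Exactly one of the following holds.*

1. *Every edge $\{i,j\}$, $i<j$, of every $G_\ell(0)$ satisfies $i\le Q$, or $j-i\le Q$, or $j>\ell-Q$. The width is then at most $3Q$.*
2. *The width is unbounded.*

*If the weights are rational numbers, it is decidable which case holds.*

A tropical loss assigns to $(y,z)$ the least total weight of a run of a transducer on that pair. These losses behave differently.

**Proposition 17** *(a) Some tropical loss has width at most two, while $\mathcal W_t$ can require $2^t$ states on the two-expert ensemble of length $2t$.*

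*(b) It is undecidable whether a tropical loss has bounded width.*

**Proof** If a relation is accepted by a finite transducer, the loss equal to $0$ on it and to $1$ elsewhere is tropical. Indeed, take the union of a zero-weight transducer for the relation and a transducer giving weight $1$ to every pair.

(a) Let the loss vanish exactly when $y=a^i$ for some $i\ge1$ and the $i$th letter of $z$ from the left or from the right is $a$. This is a union of two such relations. The edges of $G_\ell(0)$ are the pairs $\{i,\ell+1-i\}$. They are nested, so $H_\ell(0)$ is outerplanar and has treewidth at most two. They all cross the middle of the string, so Proposition 10 applies.

(b) It is undecidable whether a transducer relation $R\subseteq\Gamma^*\times\Gamma^*$ contains all pairs (Fischer and Rosenberg, 1968). Take $a\in\Gamma$ and a new letter $\#$. Let $L(y,z)=1$ if $z=u\#a^k$ for some $k\ge0$ and some $u\in\Gamma^*$ with $(y,u)\notin R$. Let $L(y,z)=0$ otherwise.

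The zero set is accepted by a transducer, so $L$ is tropical. If $R$ contains all pairs, then $L=0$. Otherwise, for a missing pair $(y,u)$ and any $k$, the last $k$ positions of $u\#a^k$ form a clique. ∎

## 8. Conclusion

Under rETH, and with non-empty labels, the width of a loss decides whether a blind learner can compete efficiently with path experts. It also determines the best exponent up to a logarithmic factor. LRWM covers every tractable case, including some for which determinization is exponential. Under SPH as well, seeing the labels first does not help for symmetric losses on repetition-free predictions.

We have not classified informed learning for arbitrary losses over a fixed alphabet. Our lower bounds also do not cover learners that may output a string predicted by no path.

## Appendix A. Proof of Lemma 6

We use the following flow theorem. Marx (2010, Section 3) derives it from the results of Feige et al. (2008); see also Curticapean et al. (2024).

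*Every graph of treewidth $w\ge2$ has a set $W$ of $\Theta(w)$ vertices such that one unit of flow can be routed simultaneously between every ordered pair of $W$, with total flow $O(w\log w)$ through each vertex.*

View each unit flow as a distribution over routes. If the two ends are independent and uniform in $W$, the random route visits any given vertex with probability at most $C_1(\log w)/w$, for an absolute constant $C_1$. Since $H$ is fixed, these distributions are part of the algorithm.

Place each variable and each clause of $\varphi$ at an independent uniform vertex of $W$. For each occurrence of a variable in a clause, draw a route between their two vertices. Let $X_j$ be the set of variables with a route that visits $j$.

The routes of the variables of a clause all end at its vertex, which gives property 1. The routes of one variable all start at a common vertex, which gives property 2.

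The number of routes that visit $j$ is a sum of at most $3n$ indicators, and its mean is at most $3C_1n(\log w)/w$. Two indicators are independent unless their routes share a variable or a clause. Each is thus correlated with at most four others, and the variance is $O(n)$. Chebyshev's inequality and a union bound over the $\ell$ vertices give property 3 with $C_0=4C_1$. ∎

## Appendix B. Proofs for informed learners

### B.1. Proof of Proposition 12

Fix $y$, $z$ and $S$ with $|S|=d$ and $c_S(y,z)\ne0$. For $x\in\{0,1\}^S$, put

$$f(x)=L\big(y,z|\{j\in S:x_j=0\}\big).$$

Let $\mu$ be the mean of $f$. By (2), the Fourier coefficient of $f$ on the full parity is $\hat f=2^{-d}c_S(y,z)$. Put $\gamma=|\hat f|>0$, and choose the bit $\kappa$ so that $(-1)^\kappa\hat f=-\gamma$.

Use a chain with $p$ parallel transitions, numbered by $[p]$, in each layer of $S$. Every other layer has one transition with its own fresh label. For each $j\in S$, choose a further fresh letter $z'_j$.

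Convert an example $(u,b)$ into a round as follows. Label transition $v$ of layer $j\in S$ with $z_j$ if $u_v=0$, and with $z'_j$ otherwise. Draw $\sigma\in\{0,1\}^S$ uniformly among the vectors of parity $b\oplus\kappa$. The target is $y$ with $z_j$ renamed to $z'_j$ whenever $\sigma_j=1$. This round is repetition-free, and its labeling depends only on $u$.

Let a path select the bits $x\in\{0,1\}^S$ from $u$, and let $\chi$ be their parity. By symmetry, its loss is $f(x\oplus\sigma)$. Averaging over $\sigma$ removes every Fourier term except the constant and the full parity. The expected loss is therefore

$$\mu+(-1)^{\chi\oplus b\oplus\kappa}\hat f=\mu-\gamma+2\gamma\,\mathbf 1[\chi\ne b].$$

This formula also applies to the learner's path, which is chosen before $\sigma$ is drawn.

The path that selects the $d$ elements of $J$ has $\chi\ne b$ with probability $1/4$. Run the learner with accuracy $\min(1,\gamma/5)$. At a uniformly random round, the parity of its path differs from $b$ with probability at most $1/4+1/10$.

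To predict the label of a new $u$, choose that round in advance, use labeled examples for the earlier rounds, and then present the labeling given by $u$. Here $m=O(p)$, while $s$, $M$ and $\gamma$ are constants. The total time is $O(p^{c+1})$. ∎

### B.2. Proof of Proposition 13

Apply Lemma 6 to $H^\circ_{\ell,d}$ and build $\mathcal A_\varphi$, rejecting in the same cases as before. Put $p=2^q$.

*The labeling.* For each active set $S$ with $|S|\le d$, fix a pair $(y,z)$ with $c_S(y,z)\ne0$. Give each layer $j$ its own set $\Sigma_j$ of $p$ letters, disjoint from the other sets and from the letters of these pairs. Identify $\Sigma_j$ with $\{0,1\}^q$, where the first $|X_j|$ bits represent an assignment to $X_j$. Label each transition with its assignment, padded with zeros.

This labeling is repetition-free and is used in every round. Inequality (3) therefore holds for informed learners too.

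Say that letters of $\Sigma_i$ and $\Sigma_j$ *agree* if their assignments agree on $X_i\cap X_j$. We must test the non-consecutive edges $\{i,j\}$ with $X_i\cap X_j\ne\emptyset$. If there are none, every path is consistent.

*Testing one edge.* Choose an active set $S\supseteq\{i,j\}$ with $|S|\le d$, and write $c_R=c_R(y,z)$ for its fixed pair $(y,z)$. Given $v\in\prod_{k\in S}\Sigma_k$, let $y^v$ be $y$ with each $z_k$, $k\in S$, renamed to $v_k$. For a path with prediction $x$, symmetry and Möbius inversion give

$$L(y^v,x)=L\big(y,z|\{k\in S:x_k=v_k\}\big)=\sum_{R\subseteq S}c_R\prod_{k\in R}\mathbf 1[x_k=v_k].$$

Draw the $v_k$ with $k\notin\{i,j\}$ independently and uniformly. Independently of them, draw $(v_i,v_j)$ from a distribution with uniform marginals. Every term whose set $R$ omits $i$ or $j$ then has an expectation that does not depend on $x$. Hence

$$\mathbb E\,L(y^v,x)=\text{const}+A(p)\Pr\big[(v_i,v_j)=(x_i,x_j)\big],\qquad A(p)=\sum_{\{i,j\}\subseteq R\subseteq S}c_R\,p^{2-|R|}.$$

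Now $A$ is a polynomial in $1/p$ of degree $|S|-2$, with leading coefficient $c_S\ne0$. For large $p$, it therefore has a fixed sign and satisfies $|A(p)|=\Omega(p^{2-d})$.

If $A(p)<0$, draw $(v_i,v_j)$ uniformly among the agreeing pairs. If $A(p)>0$, draw it uniformly among the disagreeing pairs. Every letter agrees with exactly $p/2^{|X_i\cap X_j|}$ letters of the other layer, so the marginals are uniform in both cases. There are at most $p^2$ pairs. In both cases, the expected loss is thus

$$\text{const}+\gamma_{ij}\,\mathbf 1[x_i\text{ and }x_j\text{ disagree}],\qquad\gamma_{ij}=\Omega(p^{-d}).$$

*The reduction.* In each round, test a uniformly random edge. All consistent paths have the same expected loss, and every other path is worse by $\Omega(p^{-d})$. If $\varphi$ is satisfiable, (3) shows that accuracy $\Theta(p^{-d})$ yields a consistent path with probability at least $1/2$.

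We have $m=O(p)$, $s=O(\log p)$ and $M=O(1)$. The formula is therefore decided in time $p^{c(d+2)+1}\mathrm{poly}(n)$. Since $w\ge2$ forces $d\ge2$, this exponent is at most $2d(c+1)$. By rETH, $2d(c+1)C_0(\log w)/w\ge\alpha$. ∎

## Appendix C. Proof of Theorem 16

We use the idea of Harju and Karhumäki (1991) of treating one tape as a ring of coefficients. Associate with each $z$ the formal series $\sum_y\mathcal U(y,z)\,y$ in non-commuting letters.

Let $P_a$ be the $Q\times Q$ matrix of the transitions that read $a\in\Sigma\cup\{\epsilon\}$ on the $z$-tape. Each transition contributes its weight times its $y$-label. The sum $P_\epsilon^*=\sum_{k\ge0}P_\epsilon^k$ is a well-defined matrix of series, because no cycle is empty on both tapes. Put $B(a)=P_\epsilon^*P_a$ and extend $B$ multiplicatively. The series of $z$ is then $\mathbf a\,B(z)\,\mathbf b$, for a fixed row vector $\mathbf a$ and a fixed column vector $\mathbf b$.

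The ring of real formal series over a finite alphabet embeds in a division ring $\mathbb K$, by the Mal'cev–Neumann construction (Neumann, 1949). We may therefore argue by dimension in the left vector space $\mathbb K^Q$.

**Lemma 18** *Let $\mathbf x$ be a row vector and $\mathbf v$ a column vector over $\mathbb K$. Suppose that $\mathbf xB(u)\mathbf v\ne0$ for some $u$ with $|u|\ge Q$. Then, for every $I\ge Q$, the same holds for some $u'$ with $I\le|u'|<I+Q$.*

**Proof** Let $V_k$ be the span of the vectors $\mathbf xB(u')$ with $|u'|=k$. For a subspace $V$, put $\Phi(V)=\sum_aVB(a)$, so that $V_{k+1}=\Phi(V_k)$.

The spaces $U_k=\sum_{k'\ge k}V_{k'}$ decrease and satisfy $U_{k+1}=\Phi(U_k)$. Once two consecutive ones are equal, so are all later ones. Hence $U_I=U_Q$.

The spaces $S_r=V_I+\dots+V_{I+r-1}$ increase from $S_0=0$ and satisfy $S_{r+1}=V_I+\Phi(S_r)$. For the same reason, $S_Q=U_I$.

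Thus $\mathbf xB(u)\in U_Q=S_Q$, and some generator of $S_Q$ is not annihilated by $\mathbf v$. ∎

Suppose that the condition of case 1 holds. Delete the first and last $Q$ positions. The remaining edges join positions at distance at most $Q$, so the remaining graph has treewidth at most $Q$. Restoring $2Q$ vertices gives width at most $3Q$.

Otherwise, some witness of non-zero value has $|u_1|,|u_2|,|u_3|\ge Q$. This means that

$$\mathbf a\,B(u_1)\big(B(a_1)-B(a_0)\big)B(u_2)\big(B(b_1)-B(b_0)\big)B(u_3)\,\mathbf b\ne0.\tag{4}$$

Apply Lemma 18 to $u_1$, $u_2$ and $u_3$ in turn. For any $I_1,I_2,I_3\in\{Q,2Q,\dots,rQ\}$, we obtain (4) with $I_k\le|u_k|<I_k+Q$ for each $k$.

This yields $r^3$ distinct triples of lengths. Each determines an edge of some $G_\ell(0)$ with $\ell\le6rQ$, and different triples with the same $\ell$ give different edges. One of these graphs therefore has at least $r^2/(6Q)$ edges. A graph with $\ell$ vertices and treewidth $w$ has at most $w\ell$ edges, so $w_\ell(0)\ge r/(36Q^2)$. Since $r$ is arbitrary, the width is unbounded.

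Finally, taking $I_1=I_2=I_3=Q$ shows that case 2 holds if and only if (4) holds for some letters and some strings with lengths in $[Q,2Q)$. There are finitely many such choices. For each, the left side of (4) is a signed sum of four series computed by WFAs over the $y$-tape. When the weights are rational, linear algebra decides whether this sum is zero. ∎
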